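\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}^{\star}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf High-Dimensional Penalized Support Vector Machines without Hessian
Assumptions: a Sharp Smoothing Threshold}
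\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Error bounds for sparse support vector machines (SVM) rest on the
assumption that the population risk is curved at its minimizer. We determine
exactly when this assumption can be dropped. For every convex Lipschitz margin
loss, and sub-Gaussian features with bounded marginal densities, we bound the
minimax estimation error from above and below by an explicit modulus of the loss.
No model is assumed for the labels. The rate $\sqrt{s\log(ep/s)/n}$ is attainable
if and only if the second derivative of the loss is positive almost everywhere on
one of three explicit sets, and then the Lasso attains it. For the Bernstein SVM
(BernSVM) and the Huberized SVM, the condition is that the smoothing parameter
satisfies $\delta\ge1$. For $\delta<1$, which includes the ordinary SVM, no
estimator of the coefficients is uniformly consistent. With standard Gaussian
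features, we find the minimax rates on both sides of the threshold: learning the
population rule to accuracy $\alpha$ takes of order $s\log(ep/s)/\alpha^2$
observations if $\delta\ge1$, and $s\log(ep/s)\exp\{\Theta(1/\alpha^2)\}$ in the
worst case if $\delta<1$. Finally, we give a logistic model where both losses
target the Bayes rule, yet the excess misclassification error is $O(1/n)$ above
the threshold and at least of order $(\log n)^{-6}$ below it, along the whole
Lasso path.
\end{abstract}
{\bf Keywords} : SVM, Classification, Smoothed hinge loss, Minimax rate,
Non asymptotic error bound.

\section{Introduction}
The SVM \citep{cortes1995} fits a linear classifier by minimizing the hinge loss.
When the number $p$ of features is large and only $s$ of them are relevant, it is
combined with a Lasso penalty \citep{zhu2003} or a non-convex penalty
\citep{zhang2016}.

\noindent To speed up the computation, the corner of the hinge is often rounded.
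Examples are the Huberized loss \citep{yang2013}, the density-convoluted loss
\citep{wang2023}, and the BernSVM loss of \citet{kharoubi2023}, a $C^2$ spline
which differs from the hinge on $(1-\delta,1+\delta)$. The smoothed loss is usually
viewed as an approximation of the hinge, so that the amount of smoothing is often
taken to vanish with the sample size $n$ \citep{zhou2026}.

\noindent On the theoretical side, the object to be estimated is the minimizer
$\bs$ of the population risk. \citet{koo2008} obtained a positive definite Hessian
at $\bs$ by assuming that the class densities are bounded below on parts of the
margin hyperplanes. \citet{zhang2016}, \citet{peng2016}, \citet{dedieu2019} and
\citet{wang2023} assume an eigenvalue bound on this Hessian, and the best
resulting rate is $\sqrt{s\log(ep/s)/n}$. \citet{alquier2019} and
\citet{chinot2020} use a Bernstein condition instead. For the hinge loss, they
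verify it when the Bayes rule, as a function with values $\pm1$, belongs to the
model, which excludes linear scores of continuous features. All these conditions
involve the unknown law of the labels near unknown hyperplanes. They are known to
be unnecessary for losses that are curved everywhere, such as the logistic loss
\citep{bartlett2006,alquier2019,chardon2024}. For the hinge loss, slow rates are
known in aggregation problems where the law of the features is unrestricted
\citep{lecue2007}.

\noindent \citet{kharoubi2023} put forward a more attractive principle: for a
smoothed hinge, the curvature should follow from the loss and the design alone.
Their argument bounds the diagonal matrix of second derivatives below by a positive
multiple of the identity. This step is not valid, because the matrix has a zero for
every observation whose margin lies outside $(1-\delta,1+\delta)$. The principle
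itself was therefore left open.

\noindent Motivated by this question, we characterize the convex Lipschitz losses
for which the principle is true. The main observation is that stationarity of the
risk along the ray through $\bs$ forces the margin to put mass on three sets
determined by the loss. Curvature on any one of these sets is enough. If the loss
is flat on a part of each of them, no estimator can recover the parametric rate.
For BernSVM, the principle is true exactly when $\delta\ge1$, and it fails for
$\delta<1$ even with standard Gaussian features. Thus the Hessian assumptions of
the SVM literature cannot be removed for the hinge or for a narrow spline
smoothing of it, while they become theorems for a wide smoothing.

\noindent Section~\ref{s2} introduces the estimator and the flatness modulus of a
loss. Section~\ref{s3} contains the upper and lower bounds, the characterization,
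and its consequences for the BernSVM algorithms. Section~\ref{s4} treats Gaussian
features and the misclassification error. Section~\ref{s5} is a discussion, and the
longer proofs are collected in the Appendix.

\section{The penalized BernSVM and the flatness of a loss}\label{s2}
We observe $n$ independent copies of $(\bx,y)\in\R^p\times\{-1,1\}$, and we put
$\bz=y\bx$. We write $\|\cdot\|$ for the Euclidean norm and $|E|$ for the Lebesgue
measure of $E\subset\R$. Throughout, $2\le s\le p$ and
$$k=s\log(ep/s),\qquad \eps=\sqrt{k/n}.$$
The positive constants $c,C$ may change from line to line. No constant depends on
$n$, $p$ or $s$.

\subsection{The loss functions and the estimator}
A \emph{margin loss} is a convex, non-increasing, $1$-Lipschitz function $\ell$ on
$\R$ with $\ell(0)>0$ and $\ell(+\infty)=0$. Let $-\psi$ be its right derivative.
The function $\psi$ is non-increasing with values in $[0,1]$, and $\ell''=-\psi'$
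exists almost everywhere. We have $\psi(t)>0$ if and only if $t<t_\ell$, where
$t_\ell=\sup\{t:\ell(t)>0\}\in(0,\infty]$.

\noindent Let $t_\pm=1\pm\delta$, and let $\mu_\delta$ be the law on $[t_-,t_+]$
with density $3\{\delta^2-(1-t)^2\}/(4\delta^3)$. The BernSVM loss can be written
as
\begin{equation}\label{bern}
B_\delta(t)=\int(\tau-t)_+\,\mu_\delta(d\tau),\qquad\text{so that}\qquad
\psi(t)=\int\one\{t<\tau\}\,\mu_\delta(d\tau).
\end{equation}
We take $\mu_0$ to be the point mass at $1$, so that $B_0$ is the hinge loss.

\noindent Let $L(\bb)=\E\,\ell(\bz^\top\bb)$ and
$L_n(\bb)=n^{-1}\sum_i\ell(\bz_i^\top\bb)$. The weighted Lasso minimizes
\begin{equation}\label{obj}
F(\bb)=L_n(\bb)+\lambda\sum_{j=1}^p w_j|\beta_j|.
\end{equation}
The weights are \emph{admissible} if they lie in $[0,1]$ and at most $2s$ of them
are smaller than $1/2$. They may depend on the data. The Lasso has $w_j=1$ for all
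$j$.

\subsection{The flatness modulus}
The three open sets announced in the Introduction are
$$J_1=(-\infty,0),\quad J_2=(0,t_\ell),\quad
J_3=\{t:\ \ell\text{ is not affine between }0\text{ and }t\}.$$
The set $J_3$ is the complement of a closed interval containing $0$. For a
non-empty open set $J$, let $J^M=\{t\in[-M,M]:\dist(t,J^c)\ge1/M\}$. We always take
$M$ large enough that $|J^M|\ge2/M$.

\begin{definition}[Flatness modulus]
Let $g_r(t)=\psi(t-r)-\psi(t+r)$. For $\eta\ge0$, we define
$$\rho_M(\eta;J)=\sup\big\{r\in[0,1]:\ |\{t\in J^M:g_r(t)\le\eta\}|\ge1/M\big\},
\qquad \rho_M(\eta)=\min_{i=1,2,3}\rho_M(\eta;J_i).$$
\end{definition}
\noindent In words, $\rho_M(\eta)$ is the distance over which the slope of $\ell$
can stay within $\eta$, around a non-negligible set of points in each of the three
sets. It is non-decreasing in $\eta$ and $M$.

\begin{proposition}\label{p1}
\begin{itemize}
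\item[(a)] $\rho_M(\eta;J)\ge\min\{1,\eta/(2M)\}$.
\item[(b)] If $\ell''>0$ a.e.\ on $J$, then $\rho_M(\eta;J)\le C_M\eta$ for every
$M$. Otherwise, for $M$ large, $\rho_M(\eta;J)/\eta\to\infty$ as $\eta\to0$.
\item[(c)] If $\ell$ is affine on no subinterval of $J$, then $\rho_M(\eta;J)\to0$
as $\eta\to0$ for every $M$. Otherwise $\rho_M(0;J)>0$ for $M$ large.
\end{itemize}
\end{proposition}
\begin{proof}
(a) We have $\int g_r\le2r$, hence $|\{g_r>\eta\}|\le2r/\eta$.

\noindent (b) Almost everywhere, $g_r(t)/(2r)\to\ell''(t)$ as $r\to0$. In the first
case, $\inf_{0<r\le1}g_r(t)/r>0$ a.e.\ on $J$. So this infimum is at least $1/C_M$
outside a subset of $J^M$ of measure less than $1/M$, which gives the bound. In the
second case, $|J^M\cap\{\ell''=0\}|\ge2/M$ for $M$ large, and on this set
$g_{B\eta}(t)/\eta\to0$ for every fixed $B$. Hence $\rho_M(\eta;J)\ge B\eta$ for
small $\eta$.

\noindent (c) In the first case $g_r>0$ on $J$ for every $r>0$, so
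$|J^M\cap\{g_r\le\eta\}|\to0$ as $\eta\to0$. In the second case, $g_r$ vanishes on
a subinterval of $J$ for some $r>0$.
\end{proof}

\section{Theoretical guarantees without a Hessian assumption}\label{s3}
Fix a margin loss $\ell$ and a constant $K\ge2$. Let $\cP_K$ be the class of laws
of $(\bx,y)$ satisfying the following assumptions:
\begin{itemize}
\item[\textbf{A1:}] $\E\exp\{(\bx^\top\bv)^2/K^2\}\le2$ for every unit vector $\bv$.
\item[\textbf{A2:}] $\bx^\top\bv$ has a density bounded by $K$ for every unit
vector $\bv$.
\item[\textbf{A3:}] $L$ has a unique minimizer $\bs$, with at most $s$ non-zero
entries.
\item[\textbf{A4:}] $1/K\le L(\bs)\le\ell(0)-1/K$.
\end{itemize}
Assumptions \textbf{A1} and \textbf{A2} concern only the design. They hold for
Gaussian mixtures with bounded means and with covariance eigenvalues bounded away
from zero and infinity. No density is required to be bounded below.
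Assumption~\textbf{A4} says that the best linear score is neither perfect nor as bad
as the zero score. We write $\cE(\bb)=L(\bb)-L(\bs)$ for the excess risk and
$m=\bz^\top\bs$ for the margin.

\noindent We say that an error measure has \emph{minimax rate} $a_n$ over a class
if two statements hold. Some procedure has error at most $Ca_n$ with probability at
least $9/10$ under every law in the class. Every procedure has error at least
$ca_n$ with probability at least $1/4$ under some law in the class.

\subsection{An upper bound of the estimation error for any margin loss}
The first lemma shows that the labels cannot keep the margin away from any of the
three sets.

\begin{lemma}\label{l1}
For every law in $\cP_K$, with constants depending only on $\ell$ and $K$:
\begin{itemize}
\item[(a)] $c\le\|\bs\|\le C$, and $\cE(\bs+\bh)\ge c\|\bh\|$ whenever
$\|\bh\|\ge C$;
\item[(b)] $m$ has a density bounded by $C$, and $P(m\in J_i)\ge c$ for $i=1,2,3$.
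\end{itemize}
\end{lemma}
\noindent The second lemma turns mass into growth of the risk.

\begin{lemma}\label{l2}
Let $J$ be an open interval or the complement of a closed interval, and let
$\omega_0>0$. There are $M_0,r_0,c_1,C_1>0$ with the following property. If a law
in $\cP_K$ satisfies $P(m\in J)\ge\omega_0$, and if $M\ge M_0$, $\eta>0$ and
$\rho_M(\eta;J)<r_0$, then
$$\cE(\bs+\bh)\ge c_1\eta\|\bh\|\qquad\text{whenever }\|\bh\|\ge C_1\rho_M(\eta;J).$$
\end{lemma}
\noindent Both lemmas are proved in Appendix \textbf{A}. They lead to the following
bound, in which the tuning parameter does not depend on the loss.

\begin{theorem}\label{T1}
Let $\lambda=A\sqrt{\log(ep/s)/n}$, where $A/K$ exceeds a universal constant.
There are $M$ and $\eps_0>0$, depending only on $\ell,K,A$, such that the following
holds for $\eps\le\eps_0$ and every law in $\cP_K$. With probability at least
$1-e^{-3k}$, for all admissible weights, every $\hat{\bb}$ with
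$F(\hat{\bb})\le F(\bs)$ satisfies
$$\|\hat{\bb}-\bs\|+\frac{\|\hat{\bb}-\bs\|_1}{\sqrt s}\le M\rho_M(M\eps),
\qquad \cE(\hat{\bb})\le M\eps\,\rho_M(M\eps).$$
\end{theorem}
\noindent The proof is in Appendix \textbf{B}. It uses the usual localization by
convexity for Lipschitz losses \citep{vdg2008,alquier2019}, and Lemma~\ref{l2}
uses a small-ball step as in \citet{mendelson2015}. If $s$ is unknown, the proof
applies unchanged with $\log(ep)$ in place of $\log(ep/s)$.

\begin{rem}
The upper bounds allow an unpenalized intercept, provided that $\ell(0)$ in
\textbf{A4} is replaced by the smallest risk of a constant score. Indeed,
\textbf{A2} is used only to bound the density of $m$ and to ensure that
$\sup_{\|\bv\|=1}P(|\bz^\top\bv|\le u)\to0$ as $u\to0$. For $\bz=y(1,\bx)$, the
first property holds because the slope part of $\bs$ has norm at least $K^{-2}$.
The second follows from \textbf{A2} if the slope part of $\bv$ has norm at least
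$\sqrt u$, and from Chebyshev's inequality otherwise.
\end{rem}

\subsection{A lower bound of the estimation error for any estimator}
The next theorem shows that the same modulus limits every method.

\begin{theorem}\label{T2}
For every margin loss and every $M$, there are $K,c,\eps_0>0$ such that the
following holds for $\eps\le\eps_0$. Let
$$\Gamma=\sqrt{\min\{s,\log(1/\eps)\}},\qquad
r_n=\max\{\eps,\ \rho_M(c\eps)/\Gamma\}.$$
For every estimator $\tilde{\bb}$, there is a law in $\cP_K$ under which, with
probability at least $1/4$,
$$\|\tilde{\bb}-\bs\|\ge c\,r_n\qquad\text{and}\qquad
\cE(\tilde{\bb})\ge c\,\eps\,r_n.$$
\end{theorem}
\noindent The proof is in Appendix \textbf{C}. Apart from the values of the
constants, including $M$, the two theorems differ only by the factor $\Gamma$,
which is bounded when $s$ is bounded. Describing a minimax rate by a modulus goes
back to \citet{donoho1991}. \citet{chatterjee2016} use the size of the flat set of
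a given objective for this purpose. Here the objective is unknown, and the modulus
is computed from the loss alone.

\subsection{The characterization and the smoothing threshold}
We can now state the main result.

\begin{theorem}\label{T3}
Every margin loss falls in exactly one of the following cases.
\begin{itemize}
\item[(i)] $\ell''>0$ a.e.\ on at least one of $J_1,J_2,J_3$. Then for every $K$
there is $\kappa>0$ such that all laws in $\cP_K$, in all dimensions, satisfy
\begin{equation}\label{qg}
\cE(\bs+\bh)\ge\kappa\min\{\|\bh\|^2,\|\bh\|\}\qquad\text{for all }\bh\in\R^p.
\end{equation}
The estimator of Theorem~\ref{T1} has error $O(\eps)$ and excess risk $O(\eps^2)$.
For $K$ large and $\eps$ small, these are the minimax rates.
\item[(ii)] Case (i) fails, but some $J_i$ contains no interval on which $\ell$ is
affine. Then, for fixed $s$ and $p$, the Lasso is consistent uniformly over each
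$\cP_K$. For $K$ large, no estimator has error $O_P(n^{-1/2})$, or excess risk
$O_P(n^{-1})$, uniformly over $\cP_K$ with the confidence $9/10$.
\item[(iii)] Each $J_i$ contains an interval on which $\ell$ is affine. Then, for
$K$ large and any fixed $s$ and $p$, no estimator of $\bs$ is consistent uniformly
over $\cP_K$.
\end{itemize}
The BernSVM loss is in case (i) if $\delta\ge1$, and in case (iii) if
$0\le\delta<1$.
\end{theorem}
\begin{proof}
The statements on rates follow by inserting Proposition~\ref{p1} in
Theorems~\ref{T1} and \ref{T2}, using $\Gamma\le\sqrt s$. For (\ref{qg}), suppose
that $\ell''>0$ a.e.\ on $J_i$. By Lemma~\ref{l1}, we may apply Lemma~\ref{l2} with
$J=J_i$, $M=M_0$ and $\eta=\|\bh\|/(C_1C_{M})$. This gives
$\cE(\bs+\bh)\ge c\|\bh\|^2$ for $\|\bh\|<C_1r_0$, and convexity gives (\ref{qg}).

\noindent For $\delta\ge1$, we have $J_2=(0,t_+)\subset(t_-,t_+)$, where
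$B_\delta''>0$. For $\delta<1$, the loss is affine on $J_1$, on
$(0,t_-)\subset J_2$ and on $(t_+,\infty)\subset J_3$.
\end{proof}

\begin{rem}
The Huberized hinge is quadratic on $(1-\delta,1)$ and affine on either side. It
is also in case (i) for $\delta\ge1$ and in case (iii) for $\delta<1$. The logistic
loss and the Gaussian convolution of the hinge, at any fixed bandwidth, are in case
(i). So is the loss of distance weighted discrimination \citep{marron2007}, equal
to $1-t$ for $t\le1/2$ and to $1/(4t)$ afterwards, thanks to $J_3$ alone.
\end{rem}

\subsection{An extension to the IRLS algorithm and to non-convex penalties}
Above the threshold, the guarantee extends to two algorithms of
\citet{kharoubi2023}. Let $\bm X$ be the design matrix. With its inner problem
solved exactly, their IRLS iteration for the Lasso is
$$\bb^{t+1}\in\arg\min_{\bb}\ \nabla L_n(\bb^t)^\top\bb
+\frac{3}{8\delta n}\|\bm X(\bb-\bb^t)\|^2+\lambda\|\bb\|_1.$$
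Their local linear approximation (LLA) algorithm, after \citet{zou2008}, starts
from the Lasso. It repeatedly minimizes (\ref{obj}) with
$w_j=P_\lambda'(|\tilde\beta_j|)/\lambda$, where $\tilde{\bb}$ is the previous
iterate and $P_\lambda$ is the SCAD or MCP penalty with concavity parameter $a$.

\begin{proposition}\label{p2}
Let $\ell=B_\delta$ with $\delta\ge1$, let $\lambda$ be as in Theorem~\ref{T1}, and
let $\eps$ be small enough. For every law in $\cP_K$:
\begin{itemize}
\item[(a)] with probability at least $1-Ce^{-3k}\log n$, the IRLS iterates started
at $\bm0$ satisfy $\|\bb^t-\bs\|^2\le C\{(1-c)^t+\eps^2\}$ for all $t$;
\item[(b)] if $a\ge C$, then with probability at least $1-e^{-3k}$ all the LLA
iterates are within $C\eps$ of $\bs$.
\end{itemize}
\end{proposition}
\noindent The proof is in Appendix \textbf{D}. Once (\ref{qg}) is available, it
follows the ideas of \citet{agarwal2012} and \citet{zhang2010}.

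\section{Two case studies}\label{s4}
In this section $\ell=B_\delta$. We show that the threshold is already present for
the simplest design, and that it affects the misclassification error.

\subsection{Exact rates for Gaussian features}
Let $I\subset(0,\infty)$ be a compact interval of positive length. Let
$\mathcal G_K(I)$ be the set of laws in $\cP_K$ with $\bx\sim N(\bm0,\bm I_p)$ and
$\|\bs\|\in I$. The \emph{rule error} of a classifier, linear or not, is the
probability that it disagrees with $\sgn(\bx^\top\bs)$ at a new point. Define
$$H_\delta(R)=1-2\exp\Big\{-\frac{(1-\delta)_+^2}{2R^2}\Big\}
+\exp\Big\{-\frac{(1+\delta)^2}{2R^2}\Big\}.$$

\begin{theorem}\label{T4}
For $K\ge K_0(\delta,I)$ and $\eps\le\eps_0(\delta,I,K)$, the minimax rates over
$\mathcal G_K(I)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\|\tilde{\bb}-\bs\|$ & rule error & $\cE(\tilde{\bb})$\\
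\hline
(a) $\max_I H_\delta<0$ & $\eps$ & $\eps$ & $\eps^2$\\
\hline
(b) $\max_I H_\delta>0$ & $1$ & $\dfrac1{\sqrt{\log(1/\eps)}}$ &
$\dfrac1{\sqrt n}+\dfrac{\eps}{\sqrt{\log(1/\eps)}}$\\[1.5ex]
\hline
\end{tabular}
\end{center}
The last entry of row (b) is attained by best subset selection with a norm
constraint, and the other five by the Lasso.
\end{theorem}
\noindent The proof is in Appendix \textbf{E}.

\begin{rem}
For $\delta\ge1$, $H_\delta$ is negative everywhere. For $\delta<1$, write
$H_\delta=1-2u+u^\gamma$, with $u=\exp\{-t_-^2/(2R^2)\}$ and $\gamma=(t_+/t_-)^2$.
If $\gamma\le2$, then $H_\delta\ge(1-u)^2>0$. If $\gamma>2$, this convex function of
$u$ has exactly one root in $(0,1)$. Hence row (b) holds for every $I$ when
$\delta\le3-2\sqrt2$, and in particular for the ordinary SVM. When
$3-2\sqrt2<\delta<1$, there is a critical norm $R_c(\delta)$, with row (b) if
$\min I<R_c$ and row (a) if $\min I>R_c$.
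\end{rem}

\subsection{The misclassification error in a logistic model}
In general, $\bs$ depends on the loss. In the next example both losses target the
Bayes rule, so the two classifiers can be compared directly.

\begin{theorem}\label{T5}
Let $0\le\delta<1\le\delta'$. There is a logistic regression model on $\R^3$, not
depending on $n$, with bounded features and continuous class densities, which has
the following properties. For both $B_\delta$ and $B_{\delta'}$, Assumptions
\textbf{A1}--\textbf{A4} hold with $s=3$ and some $K$, and $\sgn(\bx^\top\bs)$ is
the Bayes rule. Moreover:
\begin{itemize}
\item[(a)] with probability tending to one, simultaneously for all $\lambda\ge0$,
every Lasso solution for $B_\delta$ has estimation error at least $c(\log n)^{-3}$
and excess misclassification error at least $c(\log n)^{-6}$;
\item[(b)] for large $n$, with probability at least $1-e^{-9}$, the Lasso of
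Theorem~\ref{T1} for $B_{\delta'}$ has excess misclassification error at most $C/n$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix \textbf{F}. The construction is related to the
slow convergence of median regression when the error density vanishes at the median
\citep{knight1998}. Part (a) shows that, for $0<\delta<1$, the rate stated in
Theorem~3 of \citet{kharoubi2023} can fail at a single fixed law, for every choice
of $\lambda$.

\section{Discussion}\label{s5}
We have characterized the margin losses for which sparse linear classification has
parametric rates without any curvature assumption on the data. For BernSVM, the
smoothing parameter has a statistical role as well as a numerical one. The
guarantees hold uniformly as soon as the smoothing window reaches the decision
boundary, that is, $\delta\ge1$. This supports the value $\delta=2$ used by
\citet{kharoubi2023} on real data.

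\noindent The lower bounds are worst-case statements, and they do not contradict the
good behavior of the SVM under the assumptions of \citet{koo2008}. Three points are
not settled here: the factor $\Gamma$ between Theorems~\ref{T1} and \ref{T2} for
unbounded $s$ outside case (i), the critical case $\max_I H_\delta=0$ in
Theorem~\ref{T4}, and the optimal dependence of the constants on $K$.

\section{Appendix}
We use the remainder of the tangent approximation,
$$b(t,d)=\ell(t+d)-\ell(t)+d\,\psi(t)=\int_0^d\{\psi(t)-\psi(t+u)\}\,du\ \ge0.$$
Since $\psi$ is monotone,
\begin{equation}\label{breg}
b(t,d)\ge(|d|-r)\,|\psi(t+r\sgn d)-\psi(t)|\qquad\text{for }0\le r\le|d|.
\end{equation}
Let $\chi(t)=b(t,-t)=\ell(0)-\ell(t)-t\psi(t)$. Then $0\le\chi(t)\le|t|$, and
$\chi$ is non-decreasing in $|t|$ on each half-line. It is positive on $J_3$ and
zero in the interior of $J_3^c$.

\noindent If $\bz^\top\bb$ has a density, dominated convergence gives
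$\nabla L(\bb)=-\E[\psi(\bz^\top\bb)\bz]$. Hence, when $m$ has a density,
\begin{equation}\label{stat}
\E[m\psi(m)]=0,\qquad \cE(\bs+\bh)=\E\,b(m,\bz^\top\bh),\qquad
\ell(0)-L(\bs)=\E\chi(m).
\end{equation}

\subsection{Appendix $\bm A$}
The two proofs below do not use the uniqueness of $\bs$.

\begin{proof}(Lemma \ref{l1})

\noindent (a) For a unit vector $\bv$, the variable $\bz^\top\bv$ has second moment
at most $K^2$ and a density bounded by $2K$. Thus
$1/K\le\ell(0)-L(\bs)\le K\|\bs\|$. For $B>0$, we have
$\ell(Bt)\le\ell(B|t|)+2B(-t)_+$, and therefore
$$1/K\le L(B\bv)\le\ell(0)P(|\bz^\top\bv|\le B^{-1/2})+\ell(B^{1/2})
+2B\,\E(-\bz^\top\bv)_+.$$
For a large constant $B$, the first two terms add up to at most $1/(2K)$. So
$\E(-\bz^\top\bv)_+\ge c$. Since $\ell(t)\ge\psi(0)(-t)_+$, we obtain
$L(\bb)\ge c\|\bb\|$ for all $\bb$. Together with $L(\bs)\le\ell(0)$, this proves
(a).

\noindent (b) By (a), $m$ has a bounded density and a bounded second moment. Choose
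$t_0\in(0,t_\ell)$ with $\ell(t_0)\le1/(2K)$. By \textbf{A4},
$\E[\ell(m);m\le t_0]\ge1/(2K)$, so $P(m\le t_0)\ge c$ by Cauchy--Schwarz. On this
event $\psi(m)\ge\psi(t_0)>0$. As the density of $m$ is bounded, it follows that
$\E[|m|\psi(m)]\ge c$.

\noindent By the first identity in (\ref{stat}), the events $\{m\in J_1\}$ and
$\{m\in J_2\}$ each carry half of this expectation. By the third identity,
$\E[|m|;m\in J_3]\ge1/K$. Thus $\E[|m|;m\in J_i]\ge c$ for each $i$, and
Cauchy--Schwarz concludes.
\end{proof}

\begin{proof}(Lemma \ref{l2})

\noindent Let $D_0$ bound the density of $m$. Choose $M_0$ and $r_0\le1/2$ such
that, for every law in $\cP_K$,
$$P(|m|>M_0-1)+2D_0(1/M_0+2r_0)+2D_0/M_0\le\omega_0/2.$$
Put $r=2\rho_M(\eta;J)$, which lies in $(0,1]$ by Proposition~\ref{p1}(a). The set
$E=\{t\in J^M:g_r(t)\le\eta\}$ has measure less than $1/M$.

\noindent From the event $\{m\in J\}$, remove the outcomes where $|m|>M-1$, where
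$\dist(m,J^c)<1/M+r$, and where $m+r$ or $m-r$ belongs to $E$. Since $J$ has at
most two boundary points, an event of probability at least $\omega_0/2$ remains. On
it, both $m\pm r$ lie in $J^M\setminus E$, which means that
$|\psi(m\pm2r)-\psi(m)|>\eta$ for both signs.

\noindent With $u_0=\omega_0/(8K)$, we have
$P(|\bz^\top\bh|<u_0\|\bh\|)\le\omega_0/4$. If $\|\bh\|\ge4r/u_0$, inequality
(\ref{breg}) then gives $b(m,\bz^\top\bh)\ge\eta u_0\|\bh\|/2$ with probability at
least $\omega_0/4$. By (\ref{stat}), the lemma holds with $c_1=u_0\omega_0/8$ and
$C_1=8/u_0$.
\end{proof}

\subsection{Appendix $\bm B$}
We use Talagrand's comparison inequality in the following form
\citep[Section~8.6]{vershynin2018}. Let $(Y_{\bh})$ be a process indexed by a
bounded Euclidean set $\cH\ni\bm0$, with $Y_{\bm0}=0$ and sub-Gaussian increments
$\|Y_{\bh}-Y_{\bh'}\|_{\psi_2}\le\sigma\|\bh-\bh'\|$. Then, with probability at
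least $1-2e^{-u^2}$,
\begin{equation}\label{tal}
\sup_{\cH}|Y_{\bh}|\le C\sigma\big\{\mathrm w(\cH)+u\sup_{\cH}\|\bh\|\big\},
\end{equation}
where $C$ is universal and $\mathrm w(\cH)=\E\sup_{\cH}\bm g^\top\bh$ for a
standard Gaussian vector $\bm g$. Let $\|\bh\|_*=\|\bh\|+\|\bh\|_1/\sqrt s$. The
unit ball of this norm has $\mathrm w\le C\sqrt k$ \citep{plan2013}.

\begin{proof}(Theorem \ref{T1})

\noindent Let $Z(\bh)=(L_n-L)(\bs+\bh)-(L_n-L)(\bs)$. As $\ell$ is $1$-Lipschitz,
\textbf{A1} shows that $Z$ has sub-Gaussian increments with $\sigma=CK/\sqrt n$.
Take $u=2\sqrt k$ in (\ref{tal}). If $A/K$ is large enough, then for each fixed
$\varrho>0$, with probability at least $1-e^{-3k}$,
\begin{equation}\label{dev}
\sup_{\|\bh\|_*\le\varrho}|Z(\bh)|\le A\eps\varrho/8.
\end{equation}
Let $S$ be the support of $\bs$ and $S'=S\cup\{j:w_j<1/2\}$, which has at most $3s$
elements. Then
$$\sum_jw_j(|\beta_j^\star+h_j|-|\beta_j^\star|)
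\ge\tfrac12\|\bh\|_1-\tfrac12\|\bh_{S'}\|_1-\|\bh_S\|_1
\ge\tfrac12\|\bh\|_1-2\sqrt s\,\|\bh\|.$$
Since $\lambda=A\eps/\sqrt s$, the convex function $D(\bh)=F(\bs+\bh)-F(\bs)$
satisfies
\begin{equation}\label{basic}
D(\bh)\ge\cE(\bs+\bh)+Z(\bh)+\tfrac12A\eps\|\bh\|_*-\tfrac52A\eps\|\bh\|.
\end{equation}

\noindent By Lemma~\ref{l1}(b), Lemma~\ref{l2} applies to $J_1,J_2,J_3$ with common
constants. Take $M\ge M_0$ with $c_1M>3A$, and put $\rho=\rho_M(M\eps)$. If
$\rho<r_0$, let $r=C_1\rho$. Otherwise, let $r$ be the constant $C$ of
Lemma~\ref{l1}(a). In both cases $r\le C'\rho$, with $C'$ independent of $M$, and
for small $\eps$,
$$\cE(\bs+\bh)\ge3A\eps\|\bh\|\qquad\text{whenever }\|\bh\|\ge r.$$

\noindent We work on the event (\ref{dev}) with $\varrho=10r$. If
$\|\bh\|_*=\varrho$, then (\ref{basic}) gives
$$D(\bh)\ge\cE(\bs+\bh)+\tfrac38A\eps\varrho-\tfrac52A\eps\|\bh\|.$$
The right side is positive both when $\|\bh\|\ge r$ and when $\|\bh\|<r$. As $D$ is
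convex and $D(\bm0)=0$, the inequality $D(\bh)\le0$ forces $\|\bh\|_*<\varrho$.
Then (\ref{basic}) gives $\cE(\bs+\bh)\le3A\eps\varrho$. It remains to take
$M\ge\max\{10,30A\}C'$.
\end{proof}

\subsection{Appendix $\bm C$}
We specify a law of $(\bx,y)$ through the law $Q$ of $\bz$, by taking $y$ to be an
independent uniform sign and $\bx=y\bz$. We begin with two standard facts.

\noindent\emph{Packing.} Put $s'=s-1$ and $p'=p-1$. There are at least
$(2p'/s')^{s'}$ unit vectors in $\{0,\pm1/\sqrt{s'}\}^{p'}$. Two of them at distance
less than $1/4$ differ in fewer than $s'/16$ coordinates, so each has at most
$\sum_{j\le s'/16}\binom{p'}{j}2^j\le(32ep'/s')^{s'/16}$ such neighbors. A maximal
$1/4$-separated subset $V$ therefore satisfies $\log\#V\ge ck$.

\noindent\emph{Testing.} Let $Q_1,\dots,Q_N$, with $N\ge2$, satisfy
$|dQ_j/dQ_0-1|\le\vartheta$, where $n\vartheta^2\le(\log N)/10$. For disjoint events
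$\Omega_j$, choose $j$ with $Q_0^n(\Omega_j)\le1/N$. By Cauchy--Schwarz,
\begin{equation}\label{test}
Q_j^n(\Omega_j)\le(1+\vartheta^2)^{n/2}N^{-1/2}\le N^{-9/20}<3/4.
\end{equation}

\noindent The next lemma moves the population minimizer to a prescribed sparse
point. Let $Q_0$ be the law of $\bz=(T,\bxi)\in\R\times\R^{p-1}$. Here $T$ is square
integrable, has a density and is independent of $\bxi$. The coordinates of $\bxi$
are i.i.d., either $N(0,1)$ or uniform on $[-\sqrt3,\sqrt3]$. We assume that, for
some positive $R,c_*,t_1,t_2,\zeta,\omega$ and some function $f$:
\begin{itemize}
\item[C1.] $\E[T\psi(RT)]=0$;
\item[C2.] $0\le f\le1/c_*$, $\ \E[|T|\psi(RT)f(T)]\ge c_*$ and
$\E[\psi(RT)f(T)]\ge c_*$;
\item[C3.] the density of $T$ is at least $\omega$ on $[t_1,t_2]$, and
$\psi(Rt_1+\zeta)>\psi(Rt_2-\zeta)$.
\end{itemize}
For $\bb=(R',r\bv)$ with $r\ge0$ and $\bv\in V$, put $W=\bxi^\top\bv$ and
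$$\Delta(\bb)=\E\big[\,|\psi(R'T+rW)-\psi(RT)|\,(|T|+|W|)\big].$$

\begin{lemma}\label{l3}
There are $c,C$, depending only on $\ell,R,c_*,t_1,t_2,\zeta$, with the following
property. If $\Delta(\bb)+|R'-R|+r\le c$, there is a law $Q_{\bb}$ with
$$\frac{dQ_{\bb}}{dQ_0}\propto1+f(T)(\alpha_1\sgn T+\alpha_2\sgn W),\qquad
\Big|\frac{dQ_{\bb}}{dQ_0}-1\Big|\le C\Delta(\bb)\le\frac12,$$
under which $L(\bb+\bh)-L(\bb)\ge c\,\omega\min\{\|\bh\|^2,1\}$ for all $\bh$.
\end{lemma}
\begin{proof}
Consider the two linear equations in $(\alpha_1,\alpha_2)$ given by
$$\E\big[\psi(\bz^\top\bb)\,(T,W)^\top
\{1+f(T)(\alpha_1\sgn T+\alpha_2\sgn W)\}\big]=\bm0.$$
If $\psi(\bz^\top\bb)$ is replaced by $\psi(RT)$, the constant terms vanish and the
matrix is diagonal. Its diagonal entries are at least $c_*/\sqrt3$, because
$\E W^2=1$ and $\E W^4\le3$ give $\E|W|\ge1/\sqrt3$. The replacement changes each
coefficient by at most $C\Delta(\bb)$. So the system has a solution with
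$|\alpha_1|+|\alpha_2|\le C\Delta(\bb)$, which defines $Q_{\bb}$.

\noindent Under $Q_0$, the variables $v_j\xi_j$ with $v_j\ne0$ are i.i.d., and the
other coordinates are centered and independent of $(T,W)$. Hence
$\E[\bxi\mid T,W]=W\bv$, and the two equations give $\nabla L(\bb)=\bm0$ under
$Q_{\bb}$. Consequently,
$$L(\bb+\bh)-L(\bb)\ge\tfrac12\,\E_{Q_0}b(\bz^\top\bb,\bz^\top\bh).$$

\noindent By convexity, it is enough to treat $\bh=(h_1,\bh')$ with $\|\bh\|\le1$.
Choose $\sigma=\pm1$ with $\sigma h_1\ge0$. By symmetry and the Paley--Zygmund and
Chebyshev inequalities, the event
$\{\sigma\bxi^\top\bh'\ge\|\bh'\|/2,\ |W|\le4\}$ has probability at least
$3/32-1/16=1/32$. Fix $\bxi$ in this event. For $T\in[t_1,t_2]$, we have
$\sigma\bz^\top\bh\ge2d$, where $d=c\|\bh\|\le\zeta/2$. By (\ref{breg}),
$$b(\bz^\top\bb,\bz^\top\bh)\ge d\,|\psi(\bz^\top\bb+\sigma d)-\psi(\bz^\top\bb)|.$$
If $t_2|R'-R|+4r\le\zeta/2$, then $\bz^\top\bb$ covers
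$[Rt_1+\zeta/2,Rt_2-\zeta/2]$ as $T$ runs over $[t_1,t_2]$. The integral of
$|\psi(t+\sigma d)-\psi(t)|$ over that interval is at least
$d\{\psi(Rt_1+\zeta)-\psi(Rt_2-\zeta)\}$. Integrating over $T$ and $\bxi$ gives the
bound $c\,\omega\|\bh\|^2$.
\end{proof}

\begin{proof}(Theorem \ref{T2})

\noindent We take $R=1$, $f=1$ and uniform coordinates for $\bxi$. Since $\psi$ is
positive near $0$ and tends to $0$ at infinity, we can fix $t_1,t_2,\zeta>0$ with
$\psi(t_1+\zeta)>\psi(t_2-\zeta)$. Put
$$\eta=c_0\eps,\qquad\rho=\rho_M(\eta),\qquad r=c_2\max\{\eta,\rho/\Gamma\},$$
where the small constants $c_2\le1/10$, $c_0$ and $\eps_0\le c_0$ are chosen in
this order.

\noindent\emph{The base law.} For $i\le3$, the set
$E_i=\{t\in J_i^M:g_{\rho/2}(t)\le\eta\}$ has measure at least $1/M$. Let
$E_4=[t_1,t_2]$, and let $\nu_i$ be the average of $t\psi(t)$ over $E_i$. Then
$-M\le\nu_1\le-c$, $c\le\nu_2\le M$, $|\nu_3|\le M$ and $0\le\nu_4\le t_2$. With
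$B=M+t_2+1$, let $T$ be the mixture of the uniform laws on the $E_i$ with weights
proportional to
$$u_3=1,\qquad u_4=c_2\eta/r\le1,\qquad u_1=B/|\nu_1|,\qquad
u_2=(B-\nu_3-u_4\nu_4)/\nu_2.$$
We have $\sum_iu_i\nu_i=0$ and $u_1,u_2\in[c,C]$. So C1--C3 hold, with
$\omega=cu_4$. Both $T$ and its density are bounded by constants. Under $Q_0$, the
risk at $(1,\bm0)$ is at least $\ell(0)P(T<0)\ge c$. It also equals
$\ell(0)-\E\chi(T)\le\ell(0)-c$, because $\chi\ge c$ on $J_3^M$.

\noindent\emph{The alternatives.} For $\bb_{\bv}=(1,r\bv)$, we claim that
$\Delta(\bb_{\bv})\le C\eta$. Since $\int|\psi(t+d)-\psi(t)|\,dt\le|d|$, the $i$-th
component of the mixture contributes at most $Cu_ir$. This settles the case
$r=c_2\eta$, and the fourth component in all cases.

\noindent Suppose that $r=c_2\rho/\Gamma$. On the first three components,
$|\psi(T+rW)-\psi(T)|\le\eta$ unless $|W|>5\Gamma$. If $\Gamma^2=s$, the latter
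event is empty, since $|W|\le\sqrt{3s}$. Otherwise, by Hoeffding's inequality, it
has probability at most $2e^{-25\Gamma^2/6}\le2\eps^4$. By Cauchy--Schwarz it
contributes at most $C\eps^2\le C\eta$. The claim follows.

\noindent Lemma~\ref{l3} now provides laws whose unique minimizers are the
$s$-sparse vectors $\bb_{\bv}$. They satisfy \textbf{A1}. They satisfy \textbf{A2},
because under $Q_0$ the variable $T$ has a bounded density and is independent of
$\bxi$, whose unit projections are log-concave with variance one and so have
densities bounded by $1$. They satisfy \textbf{A4}, because their minimal risks are
within $C(\eta+r)$ of that of $Q_0$.

\noindent\emph{Conclusion.} The events $\{\|\tilde{\bb}-\bb_{\bv}\|<r/8\}$ are
disjoint. For small $c_0$, (\ref{test}) applies with $\vartheta=C\eta$. So for some
$\bv$, with probability at least $1/4$, we have $\|\tilde{\bb}-\bb_{\bv}\|\ge r/8$.
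Lemma~\ref{l3} then gives $\cE(\tilde{\bb})\ge c\,\omega r^2\ge c\eta r$.
\end{proof}

\subsection{Appendix $\bm D$}
\begin{proof}(Proposition \ref{p2})

\noindent (a) We apply (\ref{dev}) with $\varrho=2^j\eps$, $j\ge0$, up to the first
value $\bar\varrho\ge C_2/\eps$, where $C_2$ is a large constant. This takes
$O(\log n)$ values, and gives $|Z(\bh)|\le A\eps(\|\bh\|_*+\eps)/4$ for
$\|\bh\|_*\le\bar\varrho$. For such $\bh$ and small $\eps$, (\ref{qg}) and
(\ref{basic}) yield
$$G(\bh):=D(\bh)+C_3\eps^2\ge\tfrac\kappa2\min\{\|\bh\|^2,\|\bh\|\}
+\tfrac14A\eps\|\bh\|_*$$
for a constant $C_3$. In particular $D>\ell(0)$ when $\|\bh\|_*=\bar\varrho$. By
convexity, the set $\{D\le\ell(0)\}$ lies inside that ball. On this set, $\|\bh\|$
and $\eps\|\bh\|_*$ are bounded, so $\|\bh\|^2+\eps^2\|\bh\|_*^2\le CG(\bh)$.

\noindent Next, we apply (\ref{tal}) with $u=\sqrt n$ to the process
$\bm a^\top(\bm X-\E\bm X)\bh$, indexed by the pairs $(\bm a,\bh)$ with
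$\|\bm a\|\le1$ and $\|\bh\|+\eps\|\bh\|_*\le1$. Here $\sigma=CK$, and the width is
at most $\sqrt n+C\sqrt k/\eps\le C\sqrt n$. Since also
$|\E\bx^\top\bh|\le K\|\bh\|$, with probability at least $1-2e^{-n}$ we have
$\|\bm X\bh\|\le C\sqrt n(\|\bh\|+\eps\|\bh\|_*)$ for all $\bh$.

\noindent Since $0\le B_\delta''\le3/(4\delta)$, every $\bb$ satisfies
$$F(\bb^{t+1})\le F(\bb)+\frac3{8\delta n}\|\bm X(\bb-\bb^t)\|^2.$$
Taking $\bb=\bb^t$ shows that $\bh^t=\bb^t-\bs$ stays in $\{D\le\ell(0)\}$. Taking
$\bb=\bb^t-\tau\bh^t$ with $\tau\in(0,1)$ gives
$$G(\bh^{t+1})\le(1-\tau+C\tau^2)G(\bh^t)+\tau C_3\eps^2.$$
For a small constant $\tau$, we obtain
$G(\bh^t)\le(1-\tau/2)^tG(\bh^0)+2C_3\eps^2$, which proves (a).

\noindent (b) On the event of Theorem~\ref{T1}, every admissible weighted Lasso has
error at most $C_4\eps$. For both penalties, $w_j\in[0,1]$, and $w_j<1/2$ implies
$|\tilde\beta_j|>a\lambda/2$. If $\|\tilde{\bb}-\bs\|\le C_4\eps$, at most
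$4C_4^2s/(aA)^2$ indices outside $S$ have this property. So the next weights are
admissible if $a\ge2C_4/A$, and we conclude by induction.
\end{proof}

\subsection{Appendix $\bm E$}
\begin{proof}(Theorem \ref{T4})

\noindent For Gaussian features, two linear rules at angle $\phi$ disagree with
probability $\phi/\pi$. Let $U=R|x_1|$. For $\delta<1$, direct integration gives
\begin{equation}\label{H}
\E[U;U\le t_-]-\E[U;t_-<U<t_+]=R\sqrt{2/\pi}\,H_\delta(R).
\end{equation}

\noindent\emph{Upper bounds in row (a).} For $\delta\ge1$, they follow from
Theorem~\ref{T3} and $\|\bs\|\ge c$. For $\delta<1$, we have
$$m\psi(m)\le|m|\one\{|m|\le t_-\}-|m|\one\{t_-<|m|<t_+\}+2t_+\one\{t_-<m<t_+\}.$$
With $R=\|\bs\|$, the variable $|m|$ has the law of $U$. So (\ref{stat}) and
(\ref{H}) give $P(m\in J)\ge c$ for $J=(t_-,t_+)$. Lemma~\ref{l2}, and hence the
proof of Theorem~\ref{T1}, applies with this $J$. By Proposition~\ref{p1}(b),
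$\rho_M(\eta;J)\le C\eta$, and the three bounds follow.

\noindent\emph{Upper bounds in row (b).} Here $\delta<1$. Since $\rho_M\le1$, the
Lasso has error at most $C$ and excess risk at most $C\eps$. Let $\bb$ be any vector
with $\cE(\bb)\le C\eps$, and let $\phi$ be its angle with $\bs$. By \textbf{A4},
$\|\bb\|\ge c$. On the event $\{\bx^\top\bs\ge2,\ \bx^\top\bb\le-2\}$, we have
$b(m,\bz^\top(\bb-\bs))\ge1$ for either label.

\noindent Write $\bx^\top\bs=RN_1$ and
$\bx^\top\bb=\|\bb\|(N_1\cos\phi+N_2\sin\phi)$, with $N_1,N_2$ independent standard
normal variables. For a large constant $C$, the event above contains
$\{2\le RN_1\le3,\ N_2\le-C/\phi\}$ if $0<\phi\le\pi/2$. It contains
$\{N_1\ge C,\ N_2\le-C\}$ if $\phi>\pi/2$. Thus $\cE(\bb)\ge\exp(-C/\phi^2)$, and
\begin{equation}\label{angle}
\phi\le C/\sqrt{\log(1/\eps)}.
\end{equation}
This bounds the rule error of the Lasso.

\noindent Now let $\bar{\bb}$ minimize $L_n$ over the $s$-sparse vectors of norm at
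most $\max I$, and put $\bh=\bar{\bb}-\bs$. Then $\cE(\bar{\bb})\le|Z(\bh)|$, which
is at most $C\eps$ by (\ref{dev}). By (\ref{angle}), $\bh$ belongs to the
deterministic set
$$\cH=\big\{u\bs+\bh':\ |u|\le C,\ \bh'\text{ is $2s$-sparse},\
\|\bh'\|\le C/\sqrt{\log(1/\eps)}\big\}.$$
Its width is at most $C\{1+\sqrt{k/\log(1/\eps)}\}$. Applying (\ref{tal}) to $Z$ on
$\cH$, with $u=2$, gives the stated excess risk.

\noindent\emph{The laws used in the lower bounds.} We apply Lemma~\ref{l3} with
Gaussian $\bxi$ and with $R$ in the interior of $I$. Let $\varphi$ be the standard
normal density. We give $T$ a density $2\varphi(t)q(t)$, where $q(t)+q(-t)=1$, and
we choose $f$ such that $qf$ is even. The perturbation of the density of $\bz$ in
Lemma~\ref{l3} is then an odd function. It has integral zero, and it does not change
the density of $\bx$, which is the even part of the density of $\bz$. Hence
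$\bx\sim N(\bm0,\bm I_p)$ under every $Q_{\bb}$.

\noindent In each construction below, $P(T<0)\ge c$ and $P(RT>t_+)\ge c$. Since
$\chi=\ell(0)$ beyond $t_+$, Assumption~\textbf{A4} follows as in Appendix
\textbf{C}. The rules defined by the vectors $\bb_{\bv}=(R,r\bv)$ disagree pairwise
with probability at least $cr$. The probability of disagreement satisfies the
triangle inequality, so (\ref{test}) bounds the rule error of any classifier in the
same way as the estimation error.

\noindent\emph{Lower bounds in row (a).} On $(0,\infty)$, take $q$ equal to the
constant $q_0\in(0,1)$ such that $q_0\E[U\psi(U)]=(1-q_0)\E[U\psi(-U)]$, and take
$f=1/q$. Conditions C1--C3 hold with a constant $\omega$. As $(1+|t|)\varphi(t)$ is
bounded, we have $\Delta(\bb_{\bv})\le Cr$. With $r=c_0\eps$, inequality
(\ref{test}) and Lemma~\ref{l3} give the three lower bounds.

\noindent\emph{Lower bounds in row (b).} Choose $R$ with $H_\delta(R)>0$. By
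(\ref{H}), there is $\zeta>0$ such that $t'_-=t_--2\zeta>0$ and $t'_+=t_++2\zeta$
satisfy $\E[U;U<t'_-]>\E[U;t'_-<U<t'_+]$. Given $q_1\in(0,1/2]$, we set
$q(t)=q_0$, $q_1$ or $1$ according as $Rt$ lies in $(0,t'_-)$, $(t'_-,t'_+)$ or
$(t'_+,\infty)$. Condition C1 reads
$$(2q_0-1)\,\E[U;U<t'_-]=\E\big[U\{1-q_1-q_1\psi(U)\};\ t'_-<U<t'_+\big].$$
It has a solution $q_0\in[1/2,1-c]$, uniformly in $q_1$. Condition C2 holds for
$f(t)=\one\{R|t|<t'_-\}/q(t)$. Condition C3 holds on $[t'_-/R,t'_+/R]$, with
$\omega=cq_1$.

\noindent First, take $r=c_2/\sqrt{\log(1/\eps)}$ with $c_2\le\zeta/2$, and
$q_1=c_0\eps/r$. If $RT\notin(t'_-,t'_+)$, then $\psi(RT+rW)=\psi(RT)$ unless
$|rW|\ge2\zeta$, which has probability at most $2\eps^8$. The values
$RT\in(t'_-,t'_+)$ contribute at most $Cq_1r$ to $\Delta(\bb_{\bv})$. Thus
$\Delta(\bb_{\bv})\le Cc_0\eps$ for $\eps\le c_0$. By (\ref{test}) and
Lemma~\ref{l3}, we obtain the lower bounds $cr$ for the rule error and
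$cq_1r^2\ge c\eps r$ for the excess risk.

\noindent Second, take the two vectors $\bb_\pm=(R\pm c_2,\bm0)$ and
$q_1=c_0/\sqrt n$. For a small constant $c_2$, we have
$\psi((R\pm c_2)T)=\psi(RT)$ whenever $RT\notin(t'_-,t'_+)$. So
$\Delta(\bb_\pm)\le Cq_1$. By (\ref{test}) with $N=2$ and Lemma~\ref{l3}, we obtain
the lower bounds $c_2$ for the estimation error and $c/\sqrt n$ for the excess risk.
\end{proof}

\subsection{Appendix $\bm F$}
\begin{proof}(Theorem \ref{T5})

\noindent\emph{The model.} Let $\bt=(1,1,2)^\top/\sqrt6$ and
$\bx=X_0\bt+\bxi_0$. The vector $\bxi_0$ has density proportional to
$(1-\|\bxi_0\|)_+$ on the plane $\bt^\perp$. The variable $X_0$ is independent of
$\bxi_0$, with density
$$p_0(t)=\begin{cases}
\gamma_1\exp\{-1/(t_--|t|)\}, & |t|<t_-,\\
0, & t_-\le|t|\le t_+,\\
\gamma_2\exp\{-1/(|t|-t_+)\}\,(t_++2-|t|)_+, & |t|>t_+.
\end{cases}$$
We set $P(y=1\mid\bx)=1/(1+e^{-\bx^\top\bt})$. Then $\bz=T\bt+\bxi$, where $T$ has
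density $2p_0(t)/(1+e^{-t})$ and $\bxi$ is independent of $T$, with the law of
$\bxi_0$. Assumptions \textbf{A1} and \textbf{A2} hold.

\noindent A linear rule at angle $\phi$ from $\bt$ has an excess misclassification
error equal to the expectation of $|\tanh(X_0/2)|$ over the region of disagreement.
This quantity is non-decreasing in $\phi$. It is of order $\phi^2$ for small $\phi$,
because $p_0$ is continuous and positive at $0$.

\noindent\emph{The targets.} For $B_\delta$, we have $\psi(T)=\one\{T<t_-\}$ almost
surely. So $\E[T\psi(T)]=\E[T;|T|<t_-]+\E[T;T<-t_+]$, which is a positive multiple
of $\gamma_1$ minus a positive multiple of $\gamma_2$. We choose $\gamma_1/\gamma_2$
to make it zero. Then $\nabla L(\bt)=\bm0$.

\noindent To check uniqueness, let $\bh\ne\bm0$ and let $d>0$ be small. If
$\bh^\top\bt\ge0$, the event $\{t_--d<T<t_-,\ \bz^\top\bh>2d\}$ has positive
probability. If $\bh^\top\bt<0$, the event $\{t_+<T<t_++d,\ \bz^\top\bh<-2d\}$ has
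positive probability. On either event $b(T,\bz^\top\bh)>0$. Thus $\bs=\bt$ is
unique, and $0<L(\bs)<\ell(0)$.

\noindent For $B_{\delta'}$, Jensen's inequality gives $L(R\bt+\bh)\ge L(R\bt)$ for
$\bh\perp\bt$. The function $R\mapsto L(R\bt)$ is positive and coercive, and its
derivative at $0$ is negative since $\E T>0$. So some $R\bt$ with $R>0$ minimizes
$L$ and satisfies \textbf{A4}. It is unique by (\ref{qg}), whose proof does not use
uniqueness. Part (b) now follows from Theorem~\ref{T3}, with $k=3$.

\noindent\emph{Proof of (a).} Let $\Lambda=\log n$ and $r=\Lambda^{-3}$, with $n$
large. It suffices to show that, with probability tending to one, no Lasso solution
has the form
\begin{equation}\label{form}
\bb=R(\bt+\bh),\qquad R>0,\quad\bh\perp\bt,\quad\|\bh\|\le r.
\end{equation}
Indeed, any other non-zero vector is at angle at least $\arctan r$ from $\bt$, and
the zero vector gives a constant rule.

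\noindent For $u>0$, define
$$G(u)=|P(T<u)-P(T<t_-)|,\qquad S(u)=\E\big[T(\one\{T<u\}-\one\{T<t_-\})\big].$$
We have $|S(u)|\ge cG(u)$, with $c=\E[T\mid0<T<t_-]$. We claim that
\begin{equation}\label{window}
P(|T-u|\le r)\le CG(u)/\Lambda+C/n\qquad\text{for all }u>0.
\end{equation}
Let $d=\dist(u,[t_-,t_+])$. The left side is at most $Cr\exp\{-1/(d+r)\}$. If
$d\le1/(2\Lambda)$, this is at most $C/n$. If $d\ge1$, then $G(u)\ge c$. In the
remaining case,
$$G(u)\ge c\Lambda^{-2}\exp\{-1/(d-\Lambda^{-2})\},\qquad
\frac1{d-\Lambda^{-2}}-\frac1{d+r}\le32.$$
Since $r\Lambda^2=1/\Lambda$, this proves (\ref{window}).

\noindent Let $P_n$ be the empirical law of $\bz$. The relative
Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{boucheron2005} show that, with
probability tending to one, every intersection $E$ of three half-spaces satisfies
\begin{equation}\label{vc}
|P_n(E)-P(E)|\le C\sqrt{P(E)\Lambda/n}+C\Lambda/n\le C\{P(E)/\Lambda+\Lambda^2/n\}.
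\end{equation}
We work on this event. For $\bb$ as in (\ref{form}) and $\tau\in[t_-,t_+]$, put
$u=\tau/R$ and
$$\bm f_\tau(\bz)=\bz\,(\one\{\bz^\top\bb<\tau\}-\one\{T<t_-\}).$$
The indicator of $\{\bz^\top\bb<\tau\}$ equals that of $\{T<u\}$ unless
$|T-u|\le r$. By (\ref{window}), $\E\bm f_\tau$ is within $C\{G(u)/\Lambda+1/n\}$
of $S(u)\bt$, and $P(\bm f_\tau\ne\bm0)\le C\{G(u)+1/n\}$. As $\bz$ is bounded, we
can write $z_j=\int_0^C(\one\{z_j>t\}-\one\{z_j<-t\})\,dt$ and apply (\ref{vc}).
This gives
$$\|P_n\bm f_\tau-S(u)\bt\|\le C\{|S(u)|/\Lambda+\Lambda^2/n\}.$$
For a given $R$, the numbers $S(\tau/R)$ are all non-negative if $R\le1$, and all
non-positive if $R\ge1$. We may therefore integrate against $\mu_\delta$ and use
(\ref{bern}) to obtain
\begin{equation}\label{score}
\frac1n\sum_{i=1}^n\psi(\bz_i^\top\bb)\bz_i=\bm g_n+\bar S\bt+\bm e,\qquad
\|\bm e\|\le C\{|\bar S|/\Lambda+\Lambda^2/n\},
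\end{equation}
where $\bar S=\int S(\tau/R)\,\mu_\delta(d\tau)$ and
$\bm g_n=n^{-1}\sum_i\psi(T_i)\bz_i$. For $\delta>0$, the left side is
$-\nabla L_n(\bb)$. For $\delta=0$, almost surely no plane contains four of the
$\bz_i$, so (\ref{score}) holds for every element of $-\partial L_n(\bb)$.

\noindent Suppose that $\bb$ is a Lasso solution. Its coordinates are positive, so
the optimality condition is $\bm g_n+\bar S\bt+\bm e=\lambda(1,1,1)^\top$. The
vector $(1,1,-2)^\top$ is orthogonal to $(1,1,1)^\top$ but not to $\bt$. Projecting
on it gives $|\bar S|\le C(\|\bm g_n\|+\Lambda^2/n)$. The vector
$\bv=(1,-1,0)^\top$ is orthogonal to both, and projecting on it gives
$$|\bv^\top\bm g_n|\le C(\|\bm g_n\|/\Lambda+\Lambda^2/n).$$
This last event involves neither $\lambda$ nor $\bb$. By the central limit theorem,
$\sqrt n\,\bm g_n$ converges to a centered Gaussian vector whose variance along
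$\bv$ is $P(T<t_-)\,\E(\bv^\top\bxi)^2>0$. Hence the probability of the event tends
to zero.
\end{proof}

\end{document}
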